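# A Short Complexity Proof for a Wide Neighborhood Interior-Point Algorithm for Convex Quadratic Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound for the feasible wide neighborhood algorithm of Pirhaji, Zangiabadi, Mansouri, Nakhaei and Shojaeifard for convex quadratic semidefinite optimization. The proof compares the new dual matrix with the inverse of the new primal matrix, and completing squares replaces the matrix inequalities used previously. For fixed parameters $0<\tau\le\frac14$, $0<\beta\le\frac12$ and a starting point in the neighborhood, the algorithm reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations. This holds for every scaling in the commutative class, so the condition number in the original bound is unnecessary.

**Keywords** Convex quadratic semidefinite optimization · Wide neighborhood · Commutative class · Iteration bound

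**Mathematics Subject Classification** 90C22 · 90C25 · 90C51

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $M\cdot N=\operatorname{Tr}(M^TN)$. A convex quadratic semidefinite optimization (CQSDO) problem and its dual are

$$\text{(P)}\qquad \min\Big\{C\cdot X+\tfrac12X\cdot\mathcal Q(X):\ A_i\cdot X=b_i\ (i=1,\dots,m),\ X\succeq0\Big\},$$

$$\text{(D)}\qquad \max\Big\{b^Ty-\tfrac12X\cdot\mathcal Q(X):\ \sum_{i=1}^m y_iA_i-\mathcal Q(X)+S=C,\ S\succeq0\Big\}.$$

Here $C\in\mathcal S^n$, $b\in\mathbb R^m$, the $A_i\in\mathcal S^n$ are linearly independent, and $\mathcal Q$ is a self-adjoint positive semidefinite linear operator on $\mathcal S^n$. Semidefinite optimization (SDO) is the case $\mathcal Q=0$.

Ai [1] and Ai and Zhang [2] showed that path-following methods in a wide neighborhood can attain the $O(\sqrt n\log\varepsilon^{-1})$ bound of short-step methods. Li and Terlaky [3] carried this over to SDO, using the commutative class of scalings of Monteiro and Zhang [4]. Yang et al. [5] worked with a Schatten 1-norm neighborhood for SDO.

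Pirhaji et al. [6] used that neighborhood for CQSDO. Their main result [6, Lemma 4.10] is the bound $O(\kappa\sqrt n\log\varepsilon^{-1})$, where $\kappa^2$ bounds the condition number of an operator determined by the scaling. For the Nesterov–Todd (NT) scaling [7] one has $\kappa=1$. For the Helmberg–Kojima–Monteiro (HKM) scalings, $\kappa$ can be of order $\sqrt n$. The same loss appears in the related predictor-corrector method of [8].

The analysis in [6], like that in [3], follows the symmetrized product of the new primal and dual matrices. This product is still a standard means of testing membership in a wide neighborhood; see, e.g., [9]. In [6] it calls for:

- a comparison between a matrix and its symmetrization;
- subadditivity of the norm of the positive part;
- two singular value inequalities;
- Lyapunov operators and a condition number inequality;
- a continuity argument for positive definiteness.

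The proof below needs none of these. We scale the current point to $X=I$ and write the primal direction as $K+K^T$, where the entries $K_{ij}$ and $K_{ji}$ have the same sign. The choice of scaling affects only how each entry is divided between the two. We then compare the new dual matrix with the inverse of the new primal matrix. Their difference splits explicitly into two positive semidefinite matrices, and one trace computation gives both positive definiteness and membership in the neighborhood. The result is the bound of [6], under the same assumptions, with $\kappa$ removed.

Some ingredients are not new. The estimate (4.2) and the expansion of the duality gap are of the kind used in [2, 3, 6]. Keeping the target fixed during a step and lowering it afterwards also occurs in [6, Lemma 4.5]. Expressing a direction through an auxiliary matrix is familiar from Monteiro and Tsuchiya [10], and comparing $S$ with a multiple of $X^{-1}$ is the classical barrier view of centrality. Our contribution is the use of the sign property in Lemma 4.1 together with the splitting (4.6).

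Section 2 fixes notation and Sect. 3 states the algorithm. Section 4 contains the analysis, with the iteration bound in Sect. 4.1. Section 5 concludes.

## 2 Preliminaries

For a square matrix $M$, let $H(M)=\frac12(M+M^T)$ and $\|M\|_F^2=M\cdot M$. For $M\in\mathcal S^n$, the matrices $M^+\succeq0$ and $M^-\preceq0$ retain the positive and the negative eigenvalues of $M$, respectively, so that $M=M^++M^-$. The Schatten 1-norm of $M^+$ is $\operatorname{Tr}M^+$. We need only one fact about it.

**Lemma 2.1** *If $M\preceq Z$ and $Z\succeq0$, then $\operatorname{Tr}M^+\le\operatorname{Tr}Z$.*

*Proof* Let $\Pi$ be the orthogonal projector onto the range of $M^+$. Then $\operatorname{Tr}M^+=\Pi\cdot M\le\Pi\cdot Z\le\operatorname{Tr}Z$. ∎

## 3 The Interior-Point Algorithm for CQSDO

Let $\mathcal F^0$ be the set of triples $(X,y,S)$ that satisfy the equations of (P) and (D) and have $X,S\succ0$. The duality gap at such a point is $X\cdot S=n\mu$. Throughout, $0<\tau\le\frac14$ and $0<\beta\le\frac12$. The neighborhood of [6] is

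$$\mathcal N_1(\tau,\beta)=\Big\{(X,y,S)\in\mathcal F^0:\ \sum_{i=1}^n\Big(1-\frac{\lambda_i(XS)}{\tau\mu}\Big)^+\le\beta\Big\},\tag{3.1}$$

where the $\lambda_i(XS)$ are the eigenvalues of $XS$.

A nonsingular matrix $P$ belongs to the *commutative class* at $(X,S)$ if $\hat X=PXP^T$ and $\hat S=P^{-T}SP^{-1}$ commute. This is the setting of [6]; see the text following (3.7) there. The class contains the NT scaling, for which $\hat X=\hat S$, and the HKM scalings $P=S^{1/2}$ and $P=X^{-1/2}$.

With $\Delta\hat X=P\Delta XP^T$ and $\Delta\hat S=P^{-T}\Delta SP^{-1}$, the search direction is defined by

$$\begin{aligned}
A_i\cdot\Delta X&=0,\qquad i=1,\dots,m,\\
\sum_{i=1}^m\Delta y_iA_i-\mathcal Q(\Delta X)+\Delta S&=0,\\
H(\hat X\Delta\hat S+\Delta\hat X\hat S)&=(\tau\mu I-\hat X\hat S)^-+\sqrt n\,(\tau\mu I-\hat X\hat S)^+.
\end{aligned}\tag{3.2}$$

Put $(X(\alpha),y(\alpha),S(\alpha))=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$ and $\mu(\alpha)=X(\alpha)\cdot S(\alpha)/n$. These points satisfy the equations of (P) and (D) for every $\alpha$.

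> **Algorithm 1** ([6])
>
> **Step 0** Take $\varepsilon>0$ and $(X,y,S)=(X^0,y^0,S^0)\in\mathcal N_1(\tau,\beta)$.
>
> **Step 1** Stop if $X\cdot S\le\varepsilon$.
>
> **Step 2** Choose $P$ in the commutative class and solve (3.2). Find the largest $\bar\alpha\in[0,1]$ such that, on $[0,\bar\alpha]$, the function $\mu(\alpha)$ decreases and $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N_1(\tau,\beta)$.
>
> **Step 3** Replace $(X,y,S)$ by $(X(\bar\alpha),y(\bar\alpha),S(\bar\alpha))$ and return to Step 1.

In [6], the step $\bar\alpha$ is bounded from below through a sufficient condition, (4.10)–(4.11) there. We work directly with the definition in Step 2.

## 4 Analysis and the Step Size

Fix a point of $\mathcal N_1(\tau,\beta)$ and a scaling $P$ in the commutative class. Replacing $P$ by $UP$ with $U$ orthogonal does not change the solutions of (3.2). We may therefore assume that $\hat X=\operatorname{diag}(x_i)$ and $\hat S=\operatorname{diag}(s_i)$. Define the diagonal matrices

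$$\Lambda=\frac{\hat X\hat S}{\tau\mu},\qquad E=(I-\Lambda)^+,\qquad F=(\Lambda-I)^+,\qquad R=\sqrt n\,E-F,$$

with entries $\lambda_i,e_i,f_i,r_i$. Then $I-\Lambda=E-F$, and the last right-hand side in (3.2) is $\tau\mu R$. By (3.1) and $\beta\le\frac12$,

$$\operatorname{Tr}\Lambda=\frac n\tau,\qquad \operatorname{Tr}E\le\beta,\qquad \Lambda\succeq\tfrac12I,\qquad 0\preceq E,F\preceq\Lambda.\tag{4.1}$$

Since $e_if_i=0$, it follows that

$$\rho:=\sum_i\frac{r_i^2}{\lambda_i}\le\operatorname{Tr}F+n\operatorname{Tr}E=\frac n\tau-n+(n+1)\operatorname{Tr}E\le\frac n\tau.\tag{4.2}$$

For a solution of (3.2), put

$$D=\hat X^{-1/2}\Delta\hat X\,\hat X^{-1/2},\qquad B=\frac1{\tau\mu}\hat X^{1/2}\Delta\hat S\,\hat X^{1/2}.$$

With $V=\hat X^{-1/2}P$ we have

$$VX(\alpha)V^T=I+\alpha D,\qquad V^{-T}S(\alpha)V^{-1}=\tau\mu\,(\Lambda+\alpha B).\tag{4.3}$$

The first lemma contains all that we need to know about the direction.

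**Lemma 4.1** *System (3.2) has a unique solution. There is a matrix $K$ with $K_{ij}K_{ji}\ge0$ for all $i,j$ such that*

$$D=K+K^T,\qquad B=R-\Lambda K-K^T\Lambda.\tag{4.4}$$

*Moreover, $0\le D\cdot B\le\dfrac n{4\tau}$ and $w:=\operatorname{Tr}(K^T\Lambda K)\le\dfrac n{4\tau}$.*

*Proof* Consider any solution. The $(i,j)$ entry of the last equation in (3.2), multiplied by $2\sqrt{x_ix_j}/(\tau\mu)$, reads

$$(x_i+x_j)B_{ij}+(\lambda_ix_j+\lambda_jx_i)D_{ij}=(x_i+x_j)R_{ij}.$$

Hence $K_{ij}=\dfrac{x_j}{x_i+x_j}D_{ij}$ satisfies (4.4) and the sign condition.

The first two equations in (3.2) give $\tau\mu\,D\cdot B=\Delta X\cdot\Delta S=\Delta X\cdot\mathcal Q(\Delta X)\ge0$. Dropping the terms $K_{ij}K_{ji}$ with $i\ne j$, we obtain

$$0\le D\cdot B=2\sum_ir_iK_{ii}-2\sum_{i,j}\lambda_iK_{ij}(K_{ij}+K_{ji})\le2\sum_i\big(r_iK_{ii}-\lambda_iK_{ii}^2\big)-2w.$$

The last sum is at most $\rho/4$, so $w\le\rho/4$. Since $w\ge\sum_i\lambda_iK_{ii}^2$, we also get

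$$D\cdot B\le2\sum_i\big(r_iK_{ii}-2\lambda_iK_{ii}^2\big)\le\rho/4.$$

Both upper bounds now follow from (4.2).

For the homogeneous system, the same computation with $R=0$ gives $w=0$. Then $\Delta X=\Delta S=0$, and $\Delta y=0$ because the $A_i$ are independent. The linear system (3.2) is square, so it has exactly one solution. ∎

Next, we show that the duality gap places no restriction on the step.

**Lemma 4.2** *On $[0,1]$, the function $\mu(\alpha)$ is strictly decreasing and $\tau\mu\le\mu(\alpha)\le(1-\frac38\alpha)\mu$.*

*Proof* By (4.4), $\operatorname{Tr}B+D\cdot\Lambda=\operatorname{Tr}R=n-\frac n\tau+(\sqrt n-1)\operatorname{Tr}E$. Thus (4.3) gives

$$\frac{\mu(\alpha)}\mu=\frac\tau n(I+\alpha D)\cdot(\Lambda+\alpha B)=1-c_1\alpha+c_2\alpha^2,$$

where $c_1=1-\tau-\frac{\tau(\sqrt n-1)}n\operatorname{Tr}E$ and $c_2=\frac\tau nD\cdot B$. By (4.1) and Lemma 4.1, we have $\frac58\le c_1\le1-\tau$ and $0\le c_2\le\frac14$. All the claims follow. ∎

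The following lemma is the main step of the analysis.

**Lemma 4.3** *If $0\le\alpha\le\alpha_0:=\dfrac{\beta\tau}{4\sqrt n}$, then $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N_1(\tau,\beta)$.*

*Proof* Put $\theta=\alpha\sqrt n$, $Y=I+\alpha D$ and $T=\Lambda+\alpha B$. Then $\alpha\le\theta\le\beta\tau/4\le\frac1{32}$. Lemma 4.1 and $\Lambda\succeq\frac12I$ give

$$\alpha^2w\le\frac{\theta^2}{4\tau}\le\frac{\theta\beta}{16},\qquad \alpha^2\|D\|_F^2\le4\alpha^2\|K\|_F^2\le8\alpha^2w\le\frac{\theta\beta}2.\tag{4.5}$$

In particular, $-\frac14I\preceq\alpha D\preceq\frac14I$, so $0\prec Y\preceq\frac54I$.

For $c\ge\frac12$ and $0\preceq M\preceq\Lambda$, completing the square shows that

$$Z(c,M):=cM-\alpha(MK+K^TM)+2\alpha^2K^T\Lambda K\ \succeq\ \tfrac12(I-2\alpha K)^TM(I-2\alpha K)\ \succeq\ 0.$$

Using $Y^{-1}=I-\alpha D+\alpha^2DY^{-1}D$, (4.4) and $I-\Lambda=E-F$, we find

$$\begin{aligned}
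Y^{-1}-T&=(E-F)-\alpha R-\alpha\big[(E-F)K+K^T(E-F)\big]+\alpha^2DY^{-1}D\\
&=\big[Z(1-\theta,E)+\alpha^2DY^{-1}D\big]-Z(1-\alpha,F).
\end{aligned}\tag{4.6}$$

The last line is a difference of two positive semidefinite matrices. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $Y^{1/2}TY^{1/2}$. Multiply (4.6) on both sides by $Y^{1/2}$ and apply Lemma 2.1. Since $Y$ commutes with $D$ and $\operatorname{Tr}(EK+K^TE)=D\cdot E$, this yields

$$\begin{aligned}
\sum_i(1-\nu_i)^+&\le Y\cdot Z(1-\theta,E)+\alpha^2\|D\|_F^2\\
&=(1-\theta)\operatorname{Tr}E-\theta\alpha\,D\cdot E-2\alpha^2D\cdot(EK)+2\alpha^2\,Y\cdot(K^T\Lambda K)+\alpha^2\|D\|_F^2.
\end{aligned}$$

Here $|\alpha D\cdot E|\le\beta/4$ and $Y\cdot(K^T\Lambda K)\le\frac54w$. By the sign condition, $D\cdot(EK)=\sum_{i,j}e_iK_{ij}(K_{ij}+K_{ji})\ge0$. Together with (4.5), these bounds give

$$\sum_i(1-\nu_i)^+\le(1-\theta)\beta+\Big(\frac14+\frac5{32}+\frac12\Big)\theta\beta\le\beta.$$

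Hence every $\nu_i$ is at least $\frac12$, and so $T\succ0$. By (4.3), $X(\alpha),S(\alpha)\succ0$, and the eigenvalues of $X(\alpha)S(\alpha)$ are $\tau\mu\nu_i$. Finally, $0<\mu(\alpha)\le\mu$ implies

$$\sum_i\Big(1-\frac{\tau\mu\nu_i}{\tau\mu(\alpha)}\Big)^+\le\sum_i(1-\nu_i)^+\le\beta.\qquad∎$$

### 4.1 Iteration Bound

**Theorem 4.1** *Let $0<\tau\le\frac14$, $0<\beta\le\frac12$, $(X^0,y^0,S^0)\in\mathcal N_1(\tau,\beta)$ and $0<\varepsilon<X^0\cdot S^0$. For any choice of scalings from the commutative class, Algorithm 1 is well defined. It stops at a point of $\mathcal F^0$ with duality gap at most $\varepsilon$ after no more than*

$$\left\lceil\frac{11\sqrt n}{\beta\tau}\,\log\frac{X^0\cdot S^0}{\varepsilon}\right\rceil$$

*iterations.*

*Proof* The direction exists by Lemma 4.1. The largest step $\bar\alpha$ is attained: by (3.1) and Lemma 4.2, all points of the segment that lie in $\mathcal N_1(\tau,\beta)$ satisfy $\lambda_{\min}(X(\alpha)S(\alpha))\ge\tau^2\mu/2$, so their limits also lie in $\mathcal N_1(\tau,\beta)$.

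Lemmas 4.2 and 4.3 give $\bar\alpha\ge\alpha_0$, and therefore

$$\mu(\bar\alpha)\le\Big(1-\frac38\alpha_0\Big)\mu\le\exp\Big(-\frac{\beta\tau}{11\sqrt n}\Big)\mu.$$

Applying this at each iteration proves the bound. ∎

The same count holds for any step rule that selects some $\alpha\in[\alpha_0,1]$ whose endpoint lies in $\mathcal N_1(\tau,\beta)$. The fixed step $\alpha_0$ is one such rule.

Since $\kappa\ge1$, Theorem 4.1 contains Lemma 4.10 and Corollary 4.1 of [6]. It also gives the HKM scalings the same bound as the NT scaling.

**Corollary 4.1** *Fix $\tau$, $\beta$ and a starting point as in Theorem 4.1. With the NT scaling or either HKM scaling, Algorithm 1 reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations.*

## 5 Concluding Remarks

The iteration bound of [6] follows from the representation (4.4), the identity (4.6) and elementary trace estimates. The scaling enters only through the condition $K_{ij}K_{ji}\ge0$, which explains why no condition number appears. The operator $\mathcal Q$ enters only through $\Delta X\cdot\Delta S\ge0$. The algorithm itself is unchanged, and numerical experiments with it can be found in [6]. Infeasible starting points and scalings outside the commutative class are not treated here.
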